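# A Short Proof of the Non-Random Coding Bound for Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the Domb–Feder bound on the error probability of a specific lattice under isotropic noise with a radially non-increasing density. The ball of competing codewords is replaced by a ball of random radius centered at the origin, where the distance-spectrum counts the lattice points directly. The spectral factor of the bound, originally computed by a linear program, is the largest ratio of a point count to a normalized ball volume. For Gaussian noise, and a factor that controls the spectrum up to twice the associated effective radius, one further integral gives the non-random coding error-exponent in every dimension, with no $o(1)$ term.

## I. Introduction

In Poltyrev's model of coding without a power constraint [1], an entire lattice serves as the codebook, and its Normalized Log Density (NLD) $\delta$ plays the role of the rate. Achievability is usually proved by averaging over random lattices [1], [2], [3] or over random point processes [4]. Such an average does not certify a given lattice. For that purpose one uses bounds that depend on the distance-spectrum, as in [5].

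Shulman and Feder [6] showed that a given linear code obeys the random-coding bound, at a rate penalty determined by its spectrum. Domb and Feder [7], [8] found the lattice counterpart. Their Deterministic Minkowski–Hlawka–Siegel (DMHS) bound [7, Theorem 5] is the ensemble bound of Ingber, Zamir and Feder [2, Theorem 5], with the density multiplied by a spectral factor $\alpha$. Over the additive white Gaussian noise (AWGN) channel it leads to [7, Theorem 8]

$$
P_e(\Lambda_0)\le e^{-n\left(E_r\left(\delta+\frac1n\log\alpha\right)+o(1)\right)},
$$

where $E_r$ is Poltyrev's random-coding exponent.

The derivation in [7] averages over rotations to express a lattice sum as an integral against an impulse train. It then smooths the impulses, optimizes the smoothing by a linear program, and inserts the result into a general decoding bound. The exponent is taken over from the asymptotic analysis in [1], [2]. We know of no simpler earlier proof. All comparisons and statement numbers refer to the arXiv version [7]; the journal version [8] adds a dispersion result, which is not treated here.

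This paper proves both theorems from first principles. The DMHS bound follows from one identity, which is summed over the lattice and then integrated over space. The exponent follows by comparison with one Gaussian density. No smoothing, linear program, Stirling formula or tail asymptotics is needed. The exponent is obtained without the $o(1)$ term, under the condition $\alpha\beta V_nr^n\ge1$ on the cutoff radius $r$, where $\beta$ is the density and $V_n$ is the volume of the unit ball. The radius prescribed in [7] meets this condition.

Several ingredients are borrowed. Cutting off large noise is Gallager's technique [9]. Describing a pairwise error by a half-space is standard [1], [5], and conditioning on the noise norm to obtain the volume of a ball follows [2]. Domination of the cumulative spectrum is the idea of [7, Section III], and our random radius is a probabilistic form of the monotone comparison made there. The exponent calculation combines Gallager's inequality $\min\{1,u\}\le u^s$ [10] with the tilted-distribution estimate used in Arıkan's work on guessing [11]. The contribution is the shorter route through these ideas. None of the cited results is assumed in the proofs.

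Section II gives the identity, and Section III identifies the factor $\alpha$. Section IV proves the DMHS bound, and Section V proves the exponent. The appendix contains two supplements that the main proofs do not use.

## II. Centering the Error Ball

Let $\Lambda_0\subset\mathbb R^n$ be a full-rank lattice of density $\beta=e^{n\delta}=1/\det\Lambda_0$. Let $\lambda_1<\lambda_2<\cdots$ be its distinct nonzero norms, and let $\mathcal N_j$ be the number of lattice points of norm $\lambda_j$. The cumulative distance-spectrum is

$$
K(t)=\#\{\boldsymbol\lambda\in\Lambda_0\setminus\{0\}:\|\boldsymbol\lambda\|\le t\}.
$$

We write $\mathrm{Ball}(\mathbf x,t)$ for the closed ball with center $\mathbf x$ and radius $t\ge0$. Its volume is $V_nt^n$. Logarithms are natural.

If the origin is sent and $\mathbf z$ is received, the competing codewords are the nonzero lattice points in $\mathrm{Ball}(\mathbf z,\|\mathbf z\|)$. The spectrum only describes balls centered at the origin. The following lemma connects the two.

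**Lemma 1 (Centering).** *Let $\mathbf z$ be uniform on the sphere of radius $\rho>0$ about the origin, and put $T=2\max\{z_1,0\}$. Then for every $\mathbf x\in\mathbb R^n$,*

$$
\Pr\big(\mathbf x\in\mathrm{Ball}(\mathbf z,\rho)\big)=\Pr\big(\mathbf x\in\mathrm{Ball}(0,T)\big).\tag{1}
$$

*Proof.* Both sides equal $1$ at $\mathbf x=0$. Otherwise, squaring shows that $\|\mathbf x-\mathbf z\|\le\|\mathbf z\|$ is equivalent to $\|\mathbf x\|\le2\langle\mathbf z,\mathbf x/\|\mathbf x\|\rangle$. By symmetry, this inner product has the same distribution as $z_1$. ∎

## III. The Factor $\alpha$

The only property of the lattice that we use is

$$
K(t)\le\alpha\beta V_nt^n\qquad\text{for all }0\le t\le2r.\tag{2}
$$

Since $K$ is a step function, the least $\alpha$ satisfying (2) for a given $r>0$ is

$$
\alpha_r=\max_{j:\ \lambda_j\le2r}\ \frac{\mathcal N_1+\cdots+\mathcal N_j}{\beta V_n\lambda_j^n},\tag{3}
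$$

where an empty maximum is $0$.

This is exactly the factor of Domb and Feder. They define it as the smallest possible maximum of a profile $a$ on $(0,2re^\delta]$, subject to

$$
K(t)\le\beta\int_{\|\mathbf x\|\le t}a(e^\delta\|\mathbf x\|)\,d\mathbf x\qquad\text{for all }0<t\le2r.\tag{4}
$$

This restates [7, (15), (17), (19), (26)] without rescaling the lattice to unit density. If $a$ satisfies (4), then its maximum satisfies (2), and so is at least $\alpha_r$. Conversely, the constant profile $a\equiv\alpha_r$ satisfies (4). The two definitions therefore agree.

## IV. The ML Decoding Upper Bound

As in [7], an Additive Circularly-Symmetric Noise (ACSN) channel adds a vector $\mathbf z$ whose density is a non-increasing function of $\|\mathbf z\|$. Decoding to a nearest lattice point is then Maximum Likelihood (ML) decoding. We denote its error probability by $P_e(\Lambda_0)$, counting ties as errors. By translation invariance, we may assume that the origin is sent.

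**Theorem 1 (DMHS Bound, Theorem 5 of [7]).** *Consider $\Lambda_0$ over an ACSN channel whose noise norm has density $f_{\|\mathbf z\|}$. For every $r>0$ and every $\alpha$ satisfying (2),*

$$
P_e(\Lambda_0)\le\alpha\beta V_n\int_0^rf_{\|\mathbf z\|}(\rho)\rho^n\,d\rho+\int_r^\infty f_{\|\mathbf z\|}(\rho)\,d\rho.\tag{5}
$$

*In particular, one may set $\alpha=\alpha_r$ and take the infimum over $r$.*

*Proof.* Condition on $\|\mathbf z\|=\rho\le r$. Then $\mathbf z$ is uniform on the sphere, and $T\le2r$. Integrating (1) over $\mathbf x\in\mathbb R^n$ gives $V_n\rho^n=\mathrm E[V_nT^n]$. The union bound, (1) and (2) now give

$$
\begin{aligned}
\Pr(\text{error})
&\le\sum_{\boldsymbol\lambda\in\Lambda_0\setminus\{0\}}\Pr\big(\boldsymbol\lambda\in\mathrm{Ball}(\mathbf z,\rho)\big)\\
&=\mathrm E[K(T)]\ \le\ \alpha\beta\,\mathrm E[V_nT^n]\ =\ \alpha\beta V_n\rho^n.
\end{aligned}
$$

For $\rho>r$, bound the conditional error probability by $1$. Averaging over $\rho$ gives (5). ∎

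Both interchanges with the expectation are justified by Tonelli's theorem. In this form, for the expected measure of a random set, it is known as Robbins' formula [12].

## V. The Error Exponent for the AWGN Channel

Let the noise have independent zero-mean Gaussian coordinates of variance $\sigma^2$. Put

$$
\delta^*=\frac12\log\frac1{2\pi e\sigma^2},\qquad\delta_{cr}=\delta^*-\frac12\log2.
$$

Poltyrev's random-coding exponent is the continuous function

$$
E_r(\delta)=
\begin{cases}
\delta^*-\delta+\frac12\log\frac e4,&\delta\le\delta_{cr},\\[2pt]
\frac12\left(e^{2(\delta^*-\delta)}-1-2(\delta^*-\delta)\right),&\delta_{cr}\le\delta\le\delta^*,\\[2pt]
0,&\delta\ge\delta^*.
\end{cases}\tag{6}
$$

The subscript in $E_r$ stands for "random" and does not refer to the radius. In [7, (37)] the first branch is printed with $\log\frac e4$ in place of $\frac12\log\frac e4$. As $\log\frac e4<0$, the bound below also implies the printed version.

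**Theorem 2 (Non-Random Coding Error Exponent).** *Let $\alpha$ satisfy (2) for some $r$ with $\alpha\beta V_nr^n\ge1$, and put $\nu=\frac1n\log\alpha$. Then over the AWGN channel, in every dimension $n$,*

$$
P_e(\Lambda_0)\le e^{-nE_r(\delta+\nu)}.\tag{7}
$$

*Proof.* Decreasing $r$ preserves (2), so assume $\alpha\beta V_nr^n=1$. Theorem 1 then reads

$$
P_e(\Lambda_0)\le\mathrm E\min\{1,\ \alpha\beta V_n\|\mathbf z\|^n\}.
$$

Fix $s\in[0,1]$, and let $q$ be the centered Gaussian density on $\mathbb R^n$ with covariance $(1+s)\sigma^2I$. It has total mass $1$ and is at least $q(\mathbf z)$ on $\mathrm{Ball}(0,\|\mathbf z\|)$. Hence

$$
V_n\|\mathbf z\|^n\le1/q(\mathbf z).
$$

The noise density equals $Cq^{1+s}$, where $C=\big((2\pi\sigma^2)^s(1+s)^{1+s}\big)^{n/2}$. Since $\min\{1,u\}\le u^s$,

$$
P_e(\Lambda_0)\le(\alpha\beta)^s\int_{\mathbb R^n}q^{-s}\,Cq^{1+s}
=(\alpha\beta)^sC
=\left(\frac{(1+s)^{1+s}}{(e\mu)^s}\right)^{n/2},
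$$

where $\mu=e^{2(\delta^*-\delta-\nu)}$. Choose $s=1$ if $\mu\ge2$, choose $s=\mu-1$ if $1\le\mu\le2$, and choose $s=0$ if $\mu\le1$. The last fraction becomes $4/(e\mu)$, $\mu e^{1-\mu}$ and $1$, respectively. These are the three branches of $e^{-2E_r(\delta+\nu)}$. ∎

The factor in [7] is evaluated at the optimized radius, which is prescribed in [7, Section V-B] by $r=(\alpha\beta V_n)^{-1/n}$. That radius meets the hypothesis of Theorem 2 with equality. Applying (7) to each member of a lattice sequence therefore proves [7, Theorem 8], with the $o(1)$ removed. Appendix A shows that any radius minimizing the DMHS bound also meets the hypothesis, and that the hypothesis cannot be dropped.

**Corollary 1 (Corollary 2 of [7]).** *Let $\Lambda_0[n]$ be a sequence of $n$-dimensional lattices of NLD $\delta$, used over a fixed AWGN channel. Suppose that $\alpha[n]$ satisfies the hypothesis of Theorem 2 for $\Lambda_0[n]$, and that $\frac1n\log\alpha[n]\to0$. Then*

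$$
\liminf_{n\to\infty}-\frac1n\log P_e(\Lambda_0[n])\ge E_r(\delta).
$$

*Proof.* Use (7) and the continuity of $E_r$. ∎

## Appendix

### A. The Choice of Radius

Some condition on $r$ is necessary in Theorem 2. If $2r<\lambda_1$, every $\alpha>0$ satisfies (2), and letting $\alpha\to0$ in (7) would give $P_e(\Lambda_0)=0$. The stated condition can always be met: for $r\ge\lambda_1$ we have $\alpha_r\beta V_nr^n\ge K(r)\ge2$.

The condition also holds at any $r>0$ that minimizes the right side of (5), with $\alpha=\alpha_r$ and Gaussian noise. By (3), the factor is constant on some interval $[r,r+\varepsilon)$. The right derivative of the bound at $r$ is therefore

$$
f_{\|\mathbf z\|}(r)\,(\alpha_r\beta V_nr^n-1).
$$

This is nonnegative at a minimum, and $f_{\|\mathbf z\|}(r)>0$.

Finally, the best bound obtainable from Theorem 2 can be written down without iteration, whether or not that minimum is attained. Put

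$$
r_0=\min_{j\ge1}\ \lambda_j\max\left\{\tfrac12,\ K(\lambda_j)^{-1/n}\right\}.
$$

As in the proof of Theorem 2, it suffices to consider $\alpha=(\beta V_nr^n)^{-1}$. Condition (2) then says that for each $j$, either $r<\lambda_j/2$ or $r\le\lambda_jK(\lambda_j)^{-1/n}$. This holds for $r<r_0$ and fails for $r>r_0$. So $(\beta V_nr_0^n)^{-1}$ is the infimum of the factors allowed in Theorem 2. By continuity of $E_r$, (7) holds for this value as well.

### B. Two Companion Bounds

*General test functions.* Assume (2). Let $g\ge0$ be a bounded, non-increasing function of the norm that vanishes outside $\mathrm{Ball}(0,2r)$. For $u>0$, the set $\{g>u\}$ is empty or is an open or closed centered ball of radius at most $2r$. By (2), the number of nonzero lattice points in it is at most $\alpha\beta$ times its volume. Integrating over $u$ gives

$$
\sum_{\boldsymbol\lambda\in\Lambda_0\setminus\{0\}}g(\boldsymbol\lambda)\le\alpha\beta\int_{\mathbb R^n}g(\mathbf x)\,d\mathbf x.
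$$

This is [7, Theorem 1] for the functions and profiles of [7, Section III]. For other $g$, that theorem takes the comparison between the sum and an integral as a hypothesis [7, (10)].

*One factor per shell.* Consider an ACSN channel. Put $\lambda_0=0$ and $S_j=\{\mathbf x:\lambda_{j-1}<\|\mathbf x\|\le\lambda_j\}$. Suppose that $a$ satisfies (4), and that $a(e^\delta\|\mathbf x\|)$ equals a constant $a_j\ge0$ on each $S_j$ with $\lambda_j\le2r$. Let $h_j(\rho)$ be the volume of $S_j\cap\mathrm{Ball}(\mathbf z,\rho)$ when $\|\mathbf z\|=\rho$.

Condition on $\|\mathbf z\|=\rho\le r$. Let $m$ be the measure with density $\beta a_j$ on each $S_j$ with $\lambda_j\le2\rho$, and density zero elsewhere. For $t\le2\rho$, applying (4) at the largest $\lambda_j\le t$ gives $K(t)\le m(\mathrm{Ball}(0,t))$; for $t<\lambda_1$ this is trivial. Integrating (1) against $m$ therefore gives

$$
\Pr(\text{error})\le\mathrm E[K(T)]\le\mathrm E\big[m(\mathrm{Ball}(0,T))\big]=\beta\sum_{j:\ \lambda_j\le2\rho}a_jh_j(\rho).
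$$

Averaging over $\rho$ as in Theorem 1 yields the extended DMHS bound [7, Theorem 6]:

$$
P_e(\Lambda_0)\le\beta\sum_{j:\ \lambda_j\le2r}a_j\int_{\lambda_j/2}^rf_{\|\mathbf z\|}(\rho)h_j(\rho)\,d\rho+\int_r^\infty f_{\|\mathbf z\|}(\rho)\,d\rho.
$$
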